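# Beyond Two Thirds for Weighted Packing with Conflict Pairs

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that some edges of a weighted graph are grouped into disjoint pairs, and we want a heaviest matching that uses at most one edge of each pair. The 2-cycle constraints in the linear program of Kaplan, Lewenstein, Shafrir and Sviridenko for asymmetric TSP are of this form. We give a deterministic 0.798-approximation algorithm for arbitrary disjoint pairs, where the previous guarantee was 2/3 − ε. The algorithm runs local search with auxiliary weights computed from a fractional point. Each local optimum either is heavy or yields a valid inequality that cuts the point off.

In graphs of maximum degree three, the method gives 0.798 for maximum weight independent set and 1.202 for minimum weight vertex cover. These improve Hochbaum's ratios 2/3 and 4/3 from 1983. It also gives 0.798 for maximum asymmetric TSP when at most two arcs of positive weight enter each vertex, and 3/4 − ε for the intersection of two arbitrary matroids with disjoint conflict pairs. We do not improve the ratio for unrestricted maximum asymmetric TSP.

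| Weighted problem | Previous | Here |
|---|---|---|
| Matching with disjoint conflict pairs | 2/3 − ε [22] | 0.798 |
| Independent set, maximum degree 3 | 2/3 [13] | 0.798 |
| Vertex cover, maximum degree 3 | 4/3 [13] | 1.202 |
| Max ATSP, at most two positive arcs into each vertex | 7/10 [20]; 3/4 announced in [19] | 0.798 |
| Two matroids with disjoint conflict pairs | 1/2 [17] | 3/4 − ε |

Table 1: The best earlier guarantees known to us, and the new ones

## 1 Introduction

Kaplan, Lewenstein, Shafrir and Sviridenko [15] obtained a 2/3-approximation for the maximum asymmetric traveling salesman problem (Max ATSP). They add the constraints $x_{uv}+x_{vu}\le 1$ to the assignment LP, extract two cycle covers from its solution, and split these into three collections of paths. Hochbaum [13] reaches the same ratio for weighted independent set in graphs of maximum degree three in a similar way, by 3-coloring a half-integral solution.

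Both problems involve a tractable packing problem together with disjoint pairs of conflicting elements. Such pairs already make maximum matching NP-hard [8]. We show that this kind of constraint can be handled with a loss of about one fifth rather than one third.

An *instance* consists of a finite set $E$ with nonnegative rational weights $w$, a family $\mathcal I\subseteq 2^E$ closed under taking subsets, and a partition of $E$ into *classes*. Membership in $\mathcal I$ is decided by an oracle. A set is *feasible* if it belongs to $\mathcal I$ and has at most one element in each class. We seek a feasible set of maximum weight.

We call it a *2-exchange instance* if, for every $M\in\mathcal I$ and every feasible $T$, there is a bipartite graph $D$ of maximum degree at most two between $T\setminus M$ and $M\setminus T$ such that

$$(M\setminus N_D(A))\cup A\in\mathcal I\qquad\text{for all }A\subseteq T\setminus M. \tag{1}$$

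Here $N_D(A)$ is the set of neighbors of $A$. This is the 2-exchange property of Feldman, Naor, Schwartz and Ward [10], required only for feasible $T$.

**Theorem 1.1** *For every fixed $\varepsilon>0$ there is a deterministic polynomial algorithm for 2-exchange instances whose approximation ratio is*

*(a) $1/1.253-\varepsilon$ if every class has at most two elements, which exceeds 0.798 for small $\varepsilon$;*

*(b) $\frac{2b-1}{3b-2}-\varepsilon$ if every class has at most $b$ elements, where $b\ge 3$.*

**Theorem 1.2** *Let $\mathcal I$ be the family of common independent sets of two matroids, and let every class have at most two elements. For every fixed $\varepsilon>0$ there is a deterministic polynomial $(3/4-\varepsilon)$-approximation algorithm.*

Theorem 1.1 applies to the following problems.

1. *Matching with disjoint conflict pairs.* The independent sets of a claw-free graph satisfy (1), with $D$ the subgraph induced by $M\triangle T$. In particular, so do the matchings of a multigraph. Hence we get 0.798 for this problem, which includes weighted 3-dimensional matching when each element of one side lies in at most two triples. This is above the ratio $3/4-\varepsilon$ that Cygan's algorithm [7] gives without weights.

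2. *Independent set and vertex cover in graphs of maximum degree three.* Our weighted ratios are 0.798 and 1.202. For unit weights, Berman and Fujito [5] obtained $5/6-\varepsilon$ and $7/6+\varepsilon$.

3. *Max ATSP with small indegree.* We get 0.798 when at most two arcs of positive weight enter each vertex. This covers weights supported on a 2-regular digraph, the setting of the path coloring theorem of [15]. Without a degree restriction, part (b) gives only $2/3-\varepsilon$, which is weaker than the known bounds [15, 20].

**Earlier work.** The closest result is the recent $(2/3-\varepsilon)$-approximation of Wang, Yu and Yu [22] for weighted 3-set packing and for independent sets in graphs with no induced $K_{1,4}$. It follows a long line of local search algorithms, including [14, 2, 4, 21]. For three weighted matroids, Lee, Sviridenko and Vondrák [16] obtained $1/2-\varepsilon$, and Linhares, Olver, Swamy and Zenklusen [17] obtained $1/2$.

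**An overview of the technique.** With arbitrary pairs, the natural LP is too weak. Take $K_{2,2}$ with unit weights and declare each of its two perfect matchings a conflict pair. The LP has value 2 and the optimum is 1.

We therefore use a fractional point $x$ only as a forecast of the optimum. We lower the weight of an element $e$ by the expected cost of its blocking an optimal element of its class, and run local search with the lowered weights. The analysis of the local optimum is a linear inequality satisfied by all feasible sets. If $x$ satisfies it, the local optimum is heavy. If not, we use the inequality to correct $x$.

The ratio comes from two observations. First, by discarding every second blocked element along an alternating path, we can insert the others through tree-shaped exchanges of bounded size. So a blocked element costs at most half its weight. Second, the losses on a pair $\{e,f\}$ carry the factor $x_ex_f\le 1/4$.

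Several ingredients are borrowed. Local search on a modified objective appears in [4, 11], rounding or cutting in [6], and shifting in [3]. We took the idea of lifting the graph that compares two solutions from [22].

**Roadmap.** Section 2 fixes notation. Section 3 derives the inequality, Section 4 chooses the auxiliary weights, and Section 5 proves both theorems. Sections 6 and 7 treat Max ATSP and graphs of maximum degree three.

## 2 Preliminaries, definitions and algorithm outline

We delete every element that belongs to no set of $\mathcal I$, and let $n=|E|$. Unless all weights vanish, we scale the largest to 1, so that $1\le OPT\le n$. For a vector $z$ we write $z(S)=\sum_{e\in S}z_e$. Let

$$Q=\{x\in\mathbb R_{\ge0}^E : x(C)\le 1\text{ for every class }C\}.$$

We call the settings of Theorems 1.1 and 1.2 the *exchange case* and the *matroid case*.

A class of size two is a *pair*. A set $M\in\mathcal I$ is *admissible* if it has at most one element in each class that is not a pair. Keeping a heaviest element of $M$ in each class gives a feasible set, whose weight we denote by $\mathrm{val}(M)$.

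*Auxiliary weights* consist of a number $a_e\ge0$ for each element and a number $0\le\theta_P\le\min\{a_e,a_f\}$ for each pair $P=\{e,f\}$. They define the objective

$$U(M)=a(M)-\sum_{\text{pairs }P\subseteq M}\theta_P .$$

For distinct $e,f$ in one class, the *toll* $\tau(e,f)$ is $\theta_P$ if the class is a pair $P$, and $a_e$ otherwise. It is the price of inserting $f$ while $e$ is present. We set

$$\lambda(e,f)=\begin{cases}\min\{a_f/2,\ \tau(e,f)\}&\text{in the exchange case,}\\ \tau(e,f)&\text{in the matroid case.}\end{cases}$$

In both cases $0\le\lambda(e,f)\le a_f$.

An element $f\notin M$ is *blocked* by an admissible set $M$ if its class contains an element of $M$. That element is unique, and we call it $r(f)$.

Fix an integer $K\ge2$ and a number $\delta>0$, and let $L=8K3^K$. An admissible set $M$ is a *local optimum* if every admissible $M'$ with $|M\triangle M'|\le L$ has $U(M')\le U(M)+\delta$.

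The algorithm maintains a point $x\in Q$. It computes auxiliary weights from $x$, finds a local optimum, and tests $x$ against the inequality of the next section.

## 3 An inequality from every local optimum

**Lemma 3.1** *If $M$ is a local optimum, then every feasible set $T$ satisfies*

$$a(T)-\sum_{f\in T\text{ blocked}}\lambda(r(f),f)\ \le\ \Big(1+\frac9K\Big)U(M)+n\delta. \tag{2}$$

The proof occupies this section.

### 3.1 A lower bound on the gain of an exchange

Let $X=T\setminus M$ and $Y=M\setminus T$. Since $T$ is feasible, $r(f)\in Y$ for every blocked $f\in X$. For the same reason, every pair $P\subseteq M$ has an element $e\in Y$. Choose one such element in each of these pairs and put $c_e=a_e-\theta_P$. For all other $e\in Y$ put $c_e=a_e$. Then $c\ge0$, and

$$c(Y)=U(M)-a(M\cap T),\qquad U(M)-U(M\setminus R)\le c(R)\quad\text{for }R\subseteq Y. \tag{3}$$

Call $(A,R)$ an *exchange* if $A\subseteq X$, $R\subseteq Y$, $|A|+|R|\le L/2$ and $(M\setminus R)\cup A\in\mathcal I$. We make this last set admissible by deleting $r(f)$ for each blocked $f\in A$ whose class is not a pair. The result differs from $M$ in at most $L$ elements. By (3) and local optimality, every exchange satisfies

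$$a(A)-c(R)-\sum_{\substack{f\in A\text{ blocked}\\ r(f)\notin R}}\tau(r(f),f)\ \le\ \delta|A|. \tag{4}$$

For $A=\emptyset$ this holds because $c\ge0$.

We will deduce that

$$a(X)-\sum_{f\in X\text{ blocked}}\lambda(r(f),f)\ \le\ \Big(1+\frac9K\Big)c(Y)+n\delta. \tag{5}$$

Adding $a(M\cap T)$ to both sides and using (3) then gives (2).

### 3.2 The exchange case

Let $D$ be the graph from (1). Its components are paths and cycles. *Mark* each blocked $f\in X$ with $a_f/2\le\tau(r(f),f)$, and join it to $r(f)$ by an additional edge, called a *link*. Every element meets at most one link, since $T$ has at most one element in each class.

Replace every element $e\in X\cup Y$ by $K$ copies $(e,i)$, $i\in\mathbb Z_K$, which inherit its weights and its mark. On each cycle of $D$ select one edge $pq$, and replace it by the edges $(p,i)(q,i+1)$. Replace every other edge or link $pq$ by the edges $(p,i)(q,i)$.

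Each original edge or link thus becomes a perfect matching between the copies of its ends. Each path of $D$ becomes $K$ paths, and each cycle becomes one cycle that is $K$ times as long. We cut the lifted graph into small parts in three random steps.

1. Break one uniformly chosen edge of each lifted cycle of $D$. Apart from the links, only paths remain.

2. Number the marked vertices along each path. Discard all the odd ones or all the even ones, with probability 1/2 each, together with their incident edges and links. Each remaining subpath has at most one marked vertex. Direct its edges toward that vertex, or toward one of its ends if it has none. Direct each remaining link away from its marked end.

   Every vertex now has outdegree at most one and indegree at most three. So each component consists of in-trees attached to a *core*, which is a single sink or a directed cycle. The *height* of a vertex is its distance to the core.

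3. Choose $s\in\{1,\dots,K\}$ uniformly, and break the arc leaving each vertex of positive height congruent to $s$ modulo $K$. On each core cycle of length $m>K$, break $\lceil m/K\rceil$ arcs, starting at a uniformly chosen arc and advancing $K$ arcs at a time.

Call the resulting components *parts*. A part spans at most $K$ heights and has at most $K$ vertices of its lowest height. Hence it has at most $K3^K$ vertices. Each marked vertex is discarded with probability exactly 1/2, and no other vertex is discarded. Each lifted edge or link is broken with probability at most $1/K+2/K=3/K$. Edges that disappear in step 2 do not count as broken.

For a part $Z$, let $\hat A_Z$ be its set of copies of elements of $X$. Let $\hat R_Z$ consist of its copies of elements of $Y$, together with the other ends of all broken edges and links at $\hat A_Z$. Then $\hat R_Z$ contains every lifted neighbor of $\hat A_Z$, including those along links. Also $|\hat A_Z|+|\hat R_Z|\le4|Z|\le L/2$.

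For $j=1,\dots,K$, let $A_j$ be the set of elements with at least $j$ copies in $\hat A_Z$, and define $R_j$ from $\hat R_Z$ in the same way. Since edges lift to perfect matchings, $N_D(A_j)\subseteq R_j$, and $r(f)\in R_j$ for every marked $f\in A_j$. By (1) and closure under subsets, $(A_j,R_j)$ is an exchange. Summing (4) over $j$ gives

$$a(\hat A_Z)-\tau_Z-c(\hat R_Z)\le\delta|\hat A_Z|, \tag{6}$$

where $\tau_Z$ is the sum of $\tau(r(f),f)$ over the copies in $\hat A_Z$ of blocked unmarked elements $f$.

Now sum (6) over the parts and take expectations. By the choice of the marks,

$$\mathbb E\sum_Z\big(a(\hat A_Z)-\tau_Z\big)=K\Big(a(X)-\sum_{f\in X\text{ blocked}}\lambda(r(f),f)\Big).$$

A copy of an element of $Y$ belongs to one part. It enters at most one further set $\hat R_Z$ for each broken edge or link at it, and its degree is at most three. Therefore

$$\mathbb E\sum_Z c(\hat R_Z)\le K(1+9/K)\,c(Y).$$

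Finally, $\sum_Z|\hat A_Z|\le Kn$. Dividing by $K$ proves (5).

### 3.3 The matroid case

We use the following exchange theorem.

**Lemma 3.2 (Lee, Sviridenko and Vondrák [16])** *Let $M,T$ be common independent sets of two matroids. There are an integer $N\ge1$ and a list of paths and cycles alternating between $T\setminus M$ and $M\setminus T$, with repetitions allowed, such that the following hold. Every element of $M\triangle T$ lies on exactly $N$ members of the list. For each member $Z$, the set $M\triangle Z$ is independent in both matroids. The same holds for $M\triangle Z'$ whenever $Z'$ is a subpath of $Z$ each of whose ends lies in $M$ or is an end of $Z$.*

Split each path at every $K$-th element of $Y$, with a uniformly chosen offset. Split each cycle with $m>K$ elements of $Y$ at $\lceil m/K\rceil$ of them, chosen as in step 3. A splitting element is kept in both adjacent subpaths.

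Each resulting piece has at most $2K+1$ elements and is an exchange. Each occurrence of an element of $Y$ is duplicated with probability at most $2/K$. Sum (4) over the pieces, charging the toll for every blocked element. Taking expectations and dividing by $N$ gives (5). This completes the proof of Lemma 3.1. □

## 4 Choosing the auxiliary weights

Let $\beta=0.253$ for Theorem 1.1(a), $\beta=\frac{b-1}{2b-1}$ for Theorem 1.1(b), and $\beta=1/3$ for Theorem 1.2. In each case the claimed ratio is $\frac1{1+\beta}-\varepsilon$.

**Lemma 4.1** *Given a rational $x\in Q$, we can compute in polynomial time auxiliary weights such that*

*(i) $a_e+\sum_{f\in C\setminus\{e\}}x_f\lambda(e,f)\le w_e$ for every class $C$ and every $e\in C$;*

*(ii) $a_e+a_f-\theta_P\le\max\{w_e,w_f\}$ for every pair $P=\{e,f\}$;*

*(iii) $w\cdot x\le(1+\beta)\,a\cdot x$.*

**Proof:** We establish all three conditions class by class. For a class with one element take $a_e=w_e$.

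For a pair $\{e,f\}$, assume $w_e\le w_f$ and write $u=x_e$, $v=x_f$. If $w_e=0$, take $a_e=\theta=0$ and $a_f=w_f$. Otherwise we put $a_e=1$ and $a_f=t$, and define

$$W_e=1+v\lambda(e,f),\qquad W_f=t+u\lambda(f,e).$$

We will choose $t$ and $\theta$ so that $W_f/W_e=w_f/w_e$ and $1+t-\theta=W_f$. After multiplying $a_e,a_f,\theta$ by $w_e/W_e$, conditions (i) and (ii) hold with equality. Condition (iii) becomes

$$uv\big(\lambda(e,f)+\lambda(f,e)\big)\le\beta\,(u+vt). \tag{7}$$

*Pairs in the matroid case.* Take $\theta=1/(1+u)$. Both values of $\lambda$ equal $\theta$, so $1+t-\theta=t+u\theta=W_f$. Choose $t$ to give the required ratio. Since $W_f\ge W_e$, we have $t\ge(1+v)/(1+u)\ge\theta$. As $u+v\le 1$, we have $u+v\ge(u+v)^2\ge4uv$, and therefore

$$u+vt\ \ge\ \frac{u+v+u^2+v^2}{1+u}\ \ge\ 6uv\theta .$$

This is (7) with $\beta=1/3$.

*Pairs in the exchange case.* Take $\theta=1-u/2$. Then $\lambda(f,e)=1/2$ and $\lambda(e,f)=\min\{t/2,\theta\}$, so $1+t-\theta=t+u/2=W_f$. The ratio $W_f/W_e$ is at most 1 at $t=\theta$ and tends to infinity with $t$. Hence a suitable $t\ge\theta$ exists, and we find it by solving a piecewise linear equation with two pieces.

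We prove (7) with $\beta=0.253$. This also suffices for part (b), where $\beta\ge2/5$. We may assume $u>0$. Since $v/(u+vt)$ increases with $v$, we may also assume $v=1-u$. The right side of (7) minus the left side is linear in $t$ on $[\theta,2\theta]$ and nondecreasing afterwards. So it is enough to check the two endpoints. Write $u=\frac12+z$, where $|z|\le\frac12$.

At $t=\theta$ the difference is

$$\beta-u(1-u)\Big(1+\frac\beta2-\frac u4\Big)=0.002625+\frac z{16}+\Big(1.0015-\frac z4\Big)z^2\ \ge\ 0.002625+\frac z{16}+0.8z^2 .$$

At $t=2\theta$ twice the difference is

$$2\beta(2-2u+u^2)-u(1-u)(3-u)=0.0075-0.256z+(3.006-z)z^2\ \ge\ 0.0075-0.256z+2.5z^2 .$$

The discriminants of the two quadratics are $1/256-0.0084$ and $0.065536-0.075$. Both are negative, so (7) holds.

*Classes with at least three elements.* These occur only in Theorem 1.1(b). For $\pi\ge0$ and $e\in C$ let

$$a_e(\pi)=\max\Big\{\frac{w_e-\pi}{1-x_e/2},\ \frac{w_e}{2-x_e}\Big\}.$$

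These functions are nonnegative, nonincreasing and piecewise linear. So we can compute the solution $\pi$ of $2\pi=\sum_{e\in C}x_ea_e(\pi)$. Put $a_e=a_e(\pi)$. Solving for $w_e$ gives

$$w_e-a_e=\min\{\pi-x_ea_e/2,\ (1-x_e)a_e\}. \tag{8}$$

The first term equals $\sum_{f\ne e}x_fa_f/2$, and the second is at least $\sum_{f\ne e}x_fa_e$, where the sums run over $C$. Each is therefore at least $\sum_{f\ne e}x_f\lambda(e,f)$, which proves (i).

Average the two terms of (8) with coefficients $\frac{2(1-x_e)}{2-x_e}$ and $\frac{x_e}{2-x_e}$. This gives $w_e-a_e\le2\pi\frac{1-x_e}{2-x_e}$. The function $\varphi(y)=\frac{y(1-y)}{2-y}=y+1-\frac2{2-y}$ is concave on $[0,1]$, increases on $[0,1/2]$, and vanishes at 0. Hence

$$\sum_{e\in C}x_e(w_e-a_e)\le2\pi\sum_{e\in C}\varphi(x_e)\le2\pi\,b\,\varphi(1/b)=\frac{b-1}{2b-1}\sum_{e\in C}x_ea_e ,$$

which is (iii). □

## 5 Finding the fractional point

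We now prove Theorems 1.1 and 1.2. We correct $x$ by the relaxation method for linear inequalities [1]. Fix a rational $0<\eta\le\min\{1,\varepsilon/5\}$, and set

$$K=\lceil9/\eta\rceil,\qquad\delta=\eta/n,\qquad\gamma=\eta^2/(4n^2).$$

For each multiple $B$ of $\eta$ in $[0,n]$, start from $x=0$ and perform at most $\lceil 2n^2/\eta^2\rceil+1$ of the following rounds.

1. If $w\cdot x<B-\eta$, put $d=w$ and go to step 4.
2. Compute the weights of Lemma 4.1. Starting from the empty set, make improving changes until a local optimum $M$ is reached.
3. Let $h_f=a_f-\lambda(r(f),f)$ if $f$ is blocked, and $h_f=a_f$ otherwise. If $h\cdot x\le(1+\eta)U(M)+2\eta$, record $M$ and pass to the next $B$. Otherwise put $d=-h$.
4. Replace $x$ by the Euclidean projection of $x+(\eta/n)d$ onto $Q$. Then round each coordinate down to a multiple of $\gamma$.

The algorithm returns the heaviest feasible set obtained from a recorded $M$.

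Condition (i) gives $a\le w$, so $U\le n$. A local search therefore makes at most $n^2/\eta$ improvements, each found in time $n^{O(L)}$. The projection is computed separately on each class by sorting. Rounding keeps $x$ in $Q$ and keeps its encoding short. Thus the running time is polynomial for fixed $\varepsilon$.

**Lemma 5.1** *If $B\le OPT$, then the run for $B$ records a set.*

**Proof:** Let $y\in Q$ be the indicator vector of an optimal set. Whenever step 4 is reached, $d\cdot(y-x)>\eta$. For $d=w$ this follows from $w\cdot y\ge B$. For $d=-h$ it follows from Lemma 3.1, which gives $h\cdot y\le(1+\eta)U(M)+\eta$. In both cases $\|d\|^2\le n$, so

$$\|x+(\eta/n)d-y\|^2\le\|x-y\|^2-\eta^2/n .$$

Projection does not increase the distance to $y$. Rounding increases its square by at most $2n\gamma=\eta^2/(2n)$. The squared distance is initially at most $n$, so step 4 is performed at most $2n^2/\eta^2$ times. □

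Consider the run with $OPT-\eta<B\le OPT$, at the moment it records $M$. Apply (i) to each class that meets $M$ in one element, and (ii) to each pair contained in $M$. Summing gives

$$U(M)+\sum_{f\text{ blocked}}x_f\lambda(r(f),f)\le\mathrm{val}(M).$$

Together with the test in step 3, this yields $a\cdot x\le(1+\eta)\,\mathrm{val}(M)+2\eta$. On the other hand, (iii) and step 1 give

$$a\cdot x\ \ge\ \frac{w\cdot x}{1+\beta}\ \ge\ \frac{OPT}{1+\beta}-2\eta .$$

Since $\mathrm{val}(M)\le OPT$ and $OPT\ge1$, we conclude that $\mathrm{val}(M)\ge\big(\frac1{1+\beta}-5\eta\big)OPT$. This proves both theorems. □

## 6 Maximum Asymmetric TSP with Small Indegree

**Theorem 6.1** *Max ATSP with nonnegative weights has a deterministic polynomial 0.798-approximation on instances in which at most two arcs of positive weight enter each vertex.*

**Proof:** Let $V$ be the vertex set and $E$ the set of positive arcs. Let $\mathcal I$ consist of the subsets of $E$ with no directed cycle and all outdegrees at most one. A class is the set of positive arcs entering one vertex. The feasible sets are exactly the collections of vertex-disjoint paths in $E$.

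We verify (1) by adapting the exchange rule for directed paths from [10]. Let $M\in\mathcal I$ and let $T$ be feasible. For $f=(u,v)\in T\setminus M$, follow arcs of $M\cap T$ from $v$ for as long as possible, and call the last vertex $v^*$. In $D$, join $f$ to the arcs of $M$ that leave $u$ and $v^*$, if they exist. Neither of these belongs to $T$.

An arc of $M\setminus T$ with tail $z$ also has at most two neighbors. One is the arc of $T$ leaving $z$. The other is the first arc outside $M$ met when walking backward from $z$ along $T$.

Let $A\subseteq T\setminus M$. The set $(M\setminus N_D(A))\cup A$ has outdegrees at most one. Since $M$ and $T$ are acyclic, a cycle in this set would contain both an arc of $A$ and an arc of $M\setminus T$. So on the cycle some $f=(u,v)\in A$ would be followed by zero or more arcs of $M\cap T$, and then by an arc $e\in M\setminus T$. The tail of $e$ is $v^*$, because $e$ is the only arc of $M$ leaving it. Hence $e\in N_D(A)$, a contradiction.

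Deleting the lightest arc of an optimal tour leaves a path with at least a $1-1/|V|$ fraction of its weight. We apply Theorem 1.1(a) and join the resulting paths into a tour. As $1/1.253>0.79808$, the ratio is at least 0.798 when $\varepsilon$ is small and $|V|$ exceeds a constant. Smaller instances are solved by enumeration. □

## 7 Graphs of Maximum Degree Three

We need the following standard variant of Petersen's theorem.

**Lemma 7.1** *A 2-edge-connected simple graph of maximum degree at most three has a matching that covers all vertices of degree three.*

**Proof:** Suppose first that the number of vertices of degree two is not one. In this case we allow parallel edges. Let $S$ be a vertex set of odd size that spans $m_S$ edges. The odd number $3|S|-2m_S$ counts the edges leaving $S$ and the vertices of degree two in $S$. By our assumptions it is not 1, so it is at least 3. Thus $m_S/3\le(|S|-1)/2$.

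By Edmonds' theorem [9], a nonnegative vector that satisfies the degree constraints and these odd set constraints is a convex combination of matchings. So the vector with all entries 1/3 is such a combination. Every matching in it covers all vertices of degree three.

If exactly one vertex has degree two, replace it by an edge joining its neighbors and apply the first case. Some matching in the combination avoids the new edge. □

Such a matching can be found by a maximum weight matching computation.

**Theorem 7.2** *In graphs of maximum degree three with nonnegative vertex weights, maximum weight independent set has a deterministic polynomial 0.798-approximation, and minimum weight vertex cover has a deterministic polynomial 1.202-approximation.*

**Proof:** Let $\rho=0.798$. For a 2-edge-connected graph, take the edges of the matching of Lemma 7.1 as the pairs, and the other vertices as singleton classes. Let $\mathcal I$ be the family of independent sets of the graph formed by the remaining edges. That graph has maximum degree at most two, so (1) holds and Theorem 1.1(a) gives the ratio $\rho$.

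Now let $G$ be any connected graph of maximum degree three. Deleting its bridges leaves pieces that are single vertices or 2-edge-connected. The pieces form a tree, which we root. For a piece $H$, let $G_H$ be the subgraph induced by $H$ and its descendants. Let $s_H$ be the end in $H$ of the bridge to its parent.

Working upward, we compute $\rho$-approximate independent sets $I_H$ of $G_H$ and $J_H$ of $G_H-s_H$. At the root only $I_H$ is needed. Replacing $I_H$ by $J_H$ if necessary, we keep $w(I_H)\ge w(J_H)$.

Suppose the children of $H$ have solutions $I_i,J_i$ and are attached at vertices $z_i\in H$. For $z\in H$ define

$$w'(z)=w(z)-\sum_{i:\,z_i=z}\big(w(I_i)-w(J_i)\big).$$

Find a $\rho$-approximate independent set $S$ of $H$ for the weights $\max\{w',0\}$, and remove its vertices of weight zero. When computing $J_H$, also give $s_H$ weight zero. Extend $S$ by $J_i$ if $z_i\in S$, and by $I_i$ otherwise. The result is independent and has weight $w'(S)+\sum_i w(I_i)$.

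Let $T$ be the corresponding optimum. Then $w'(S)\ge\rho\,w'(T\cap H)$, so our set has weight at least

$$\rho\,w(T\cap H)+\sum_{i:\,z_i\notin T}w(I_i)+\sum_{i:\,z_i\in T}\big((1-\rho)w(I_i)+\rho\,w(J_i)\big).$$

Each term of the last sum is at least $w(J_i)$, and for these indices $T$ avoids the other end of the bridge at $z_i$. By induction the total is at least $\rho\,w(T)$.

For vertex cover we use a known reduction (see [13, 12]). The theorem of Nemhauser and Trotter [18] gives, in polynomial time, disjoint vertex sets $V_1$ and $V_{1/2}$ with the following properties. Adding $V_1$ to any cover of $G[V_{1/2}]$ gives a cover of $G$, and an optimal cover gives an optimal one. Moreover, the minimum weight $\sigma$ of a cover of $G[V_{1/2}]$ is at least $w(V_{1/2})/2$.

The heaviest independent set of $G[V_{1/2}]$ thus has weight $\alpha=w(V_{1/2})-\sigma\le\sigma$. The complement of a $\rho$-approximate independent set is a cover of $G[V_{1/2}]$ of weight at most $\sigma+(1-\rho)\alpha\le1.202\,\sigma$. Adding $V_1$ completes the proof. □

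## References

[1] S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics* 6, 1954.

[2] E. M. Arkin and R. Hassin. On local search for weighted k-set packing. *Mathematics of Operations Research* 23, 1998.

[3] B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41, 1994.

[4] P. Berman. A d/2 approximation for maximum weight independent set in d-claw free graphs. *Nordic Journal of Computing* 7, 2000.

[5] P. Berman and T. Fujito. On approximation properties of the independent set problem for low degree graphs. *Theory of Computing Systems* 32, 1999.

[6] R. D. Carr, L. K. Fleischer, V. J. Leung and C. A. Phillips. Strengthening integrality gaps for capacitated network design and covering problems. *Proc. SODA*, 2000.

[7] M. Cygan. Improved approximation for 3-dimensional matching via bounded pathwidth local search. *Proc. FOCS*, 2013.

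[8] A. Darmann, U. Pferschy, J. Schauer and G. J. Woeginger. Paths, trees and matchings under disjunctive constraints. *Discrete Applied Mathematics* 159, 2011.

[9] J. Edmonds. Maximum matching and a polyhedron with 0,1-vertices. *Journal of Research of the National Bureau of Standards* 69B, 1965.

[10] M. Feldman, J. Naor, R. Schwartz and J. Ward. Improved approximations for k-exchange systems. *Proc. ESA*, 2011.

[11] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing* 43, 2014.

[12] S. Har-Peled. Approximately: independence implies vertex cover. arXiv:2308.00840, 2023.

[13] D. S. Hochbaum. Efficient bounds for the stable set, vertex cover and set packing problems. *Discrete Applied Mathematics* 6, 1983.

[14] C. A. J. Hurkens and A. Schrijver. On the size of systems of sets every t of which have an SDR, with an application to the worst-case ratio of heuristics for packing problems. *SIAM Journal on Discrete Mathematics* 2, 1989.

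[15] H. Kaplan, M. Lewenstein, N. Shafrir and M. Sviridenko. Approximation algorithms for asymmetric TSP by decomposing directed regular multigraphs. *Journal of the ACM* 52, 2005.

[16] J. Lee, M. Sviridenko and J. Vondrák. Submodular maximization over multiple matroids via generalized exchange properties. *Mathematics of Operations Research* 35, 2010.

[17] A. Linhares, N. Olver, C. Swamy and R. Zenklusen. Approximate multi-matroid intersection via iterative refinement. *Mathematical Programming* 183, 2020.

[18] G. L. Nemhauser and L. E. Trotter. Vertex packings: structural properties and algorithms. *Mathematical Programming* 8, 1975.

[19] K. Paluch. Better approximation algorithms for maximum asymmetric traveling salesman and shortest superstring. arXiv:1401.3670, 2014.

[20] K. Paluch. New approximation algorithms for maximum asymmetric traveling salesman and shortest superstring. arXiv:2005.10800, 2020.

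[21] T. Thiery and J. Ward. An improved approximation for maximum weighted k-set packing. *Proc. SODA*, 2023.

[22] C. Wang, D. Yu and W. Yu. A (3/2+ε)-approximation for weighted 3-set packing. arXiv:2611.28541, 2026.
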